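# Two changeover points suffice for every reachable length of a planar Dubins vehicle: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the coverage theorem of Rao and Tripathy. If a curvature-bounded trajectory joins two oriented points in the obstacle-free plane, then a trajectory of the same length joins them using three circular arcs, the first and last of minimum radius. As in the original theorem, an arc may be empty, the middle arc may be straight, and a terminal arc may exceed a full turn. We parameterise the trajectory by the angle of its middle arc. Every elongation then becomes monotone, and one lemma replaces the original case analysis. We obtain the explicit intervals of attained lengths from Dubins' theorem alone. We also prove that no reachable length is missed, without using the known classification of reachable lengths.

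*Key words:* Dubins vehicle, prescribed length, three-arc trajectories, path elongation

## 1 Introduction

For a vehicle moving at constant speed, fixing the time of arrival amounts to fixing the length of the trajectory. This requirement occurs in rendezvous, formation flight and guidance, usually together with a bound on the curvature and prescribed terminal headings. It is also desirable that the curvature change at only a few points, called changeover points.

Dubins [1] determined the shortest such trajectory between two oriented points. Not every greater length can be realised. The authors in [2] exhibit an interval of unreachable lengths when the final heading is free. For fixed headings, the authors in [3] show that some trajectories are confined to a bounded region. Using [3] and the reachable sets constructed in [4], the authors in [5] determine all the reachable lengths.

Rao and Tripathy [6] prove that three circular arcs attain all of these lengths. They place the centre of the middle circle on a hyperbola, classify the resulting trajectories into eight types and locate the jumps in their length. They then elongate the trajectory case by case, according to the positions of the endpoints on the terminal circles. Their conclusion that no length is missed rests on [5]. We know of no other proof. A related construction of three-arc curves of prescribed length, for curves of monotone curvature, appears in [7].

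In this work, we keep the deformation introduced in [6]: bend the middle arc, and change to the opposite terminal circle when a terminal arc vanishes. Our contributions lie in its analysis:

- *One elongation lemma:* With the angle of the middle arc as parameter, left terminal arcs only shrink and right ones only grow. The deformation can therefore be obstructed in just one way (Lemma 4).
- *The intervals of lengths:* Theorems 4–6 of [6] follow together from this lemma and an elementary comparison (Theorem 1).
- *Direct proof of coverage:* Two further lemmas show that every reachable length is attained (Theorem 2). They replace the appeal to [5], and hence to [3] and [4].

The only result we use without proof is Dubins' theorem. We do not treat the supplementary Theorem 7 of [6], which produces further trajectories of the same length using other terminal radii.

Section 2 fixes the notation and proves two preliminary lemmas, and Section 3 states the problem. Sections 4 and 5 derive the equations of a three-arc trajectory and the elongation lemma. Section 6 proves the two theorems, Section 7 gives an example, and Section 8 concludes.

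## 2 Preliminaries and Notations

We identify the plane with $\mathbb C$ and take the minimum turn radius to be $1$.

**Definition 1.** A *feasible trajectory* from $A=(\mathbf a,\alpha)$ to $B=(\mathbf b,\beta)$ is a unit-speed curve $\Lambda:[0,l]\to\mathbb C$ that is $C^1$ and piecewise $C^2$, with $|\Lambda''|\le1$ and
$$\Lambda(0)=\mathbf a,\quad \Lambda'(0)=e^{i\alpha},\quad \Lambda(l)=\mathbf b,\quad \Lambda'(l)=e^{i\beta}.$$

Write $\Lambda'=e^{i\theta}$ with $\theta$ continuous and $\theta(0)=\alpha$, so that $|\theta'|\le1$. The *total turn* is $\Delta=\theta(l)-\alpha$. When a trajectory is under discussion, we choose the representative $\beta=\alpha+\Delta$. We write $K$ for the closed interval between $\alpha$ and $\beta$, and $H\supseteq K$ for the range of $\theta$.

The letters $L$ and $R$ denote left and right arcs of radius $1$, $C$ denotes either, and $S$ denotes a segment. Any of these pieces may be empty. By Dubins' theorem [1] (see also [8, Theorem 3.7]), a shortest feasible trajectory $\Lambda_m$ exists, and it is either a $CSC$ path or a $CCC$ path whose middle arc lies in $(\pi,2\pi)$. Its length is denoted by $l_m$.

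The unit right-turn circles at $A$ and $B$ have centres $\mathbf a-ie^{i\alpha}$ and $\mathbf b-ie^{i\beta}$. The vector from the first centre to the second is
$$\mathbf c=\mathbf b-\mathbf a+\int_\alpha^\beta e^{it}\,dt. \tag{1}$$
Let $D=|\mathbf c|$, and let $D'$ be the corresponding distance for the left-turn circles. A reflection exchanges $L$ with $R$, $D$ with $D'$, and $\Delta$ with $-\Delta$. Thus every statement below has a *mirror form*.

For a continuous function $f$, put
$$I_\Lambda(f)=\int_0^l f(\theta(s))\,ds+\int_K f(t)\,dt .$$
We need only functions $f(t)=x+\operatorname{Re}(ze^{it})$ with $x\in\mathbb R$ and $z\in\mathbb C$. For these,
$$I_\Lambda(f)=xl+\operatorname{Re}\big(z(\mathbf b-\mathbf a)\big)+\int_K f. \tag{2}$$

**Lemma 1.** *If $f\ge0$ on $H$, then $I_\Lambda(f)\ge2\int_H f$. For a $CSC$ path whose segment has length $d$ and heading $\psi$, the interval $H$ is the convex hull of $K\cup\{\psi\}$, and $I_\Lambda(f)=2\int_H f+d\,f(\psi)$ for every continuous $f$.*

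**Proof.** Follow $\theta$ from $\alpha$ to $\beta$, and then return to $\alpha$ at unit rate. This closed route visits both ends of $H$, so a primitive of $f$ has total variation at least $2\int_Hf$ along it. Since $|\theta'|\le1$, that variation is at most $I_\Lambda(f)$. For a $CSC$ path, the route covers $H$ exactly twice at unit rate and rests at $\psi$ for time $d$. ∎

**Lemma 2.** *A $CSC$ path $\Lambda_0$ of length $l_0$ and total turn $\Delta$ with $l_0+|\Delta|<2\pi$ has length $l_m$.*

**Proof.** Suppose that $l_m<l_0$. The total turn of $\Lambda_m$ is congruent to $\Delta$ modulo $2\pi$, and its absolute value is at most $l_m<2\pi-|\Delta|$. Hence it equals $\Delta$, and the two paths have the same $K$. By Lemma 1 with $f=1$, their heading ranges $H_0$ and $H_m$ have length less than $\pi$. Let $\psi$ be the heading of the segment of $\Lambda_0$.

If $\psi\in H_m$, then $H_0\subseteq H_m$. Lemma 1 with $f(t)=1-\cos(t-\psi)$ gives $I_{\Lambda_m}(f)\ge I_{\Lambda_0}(f)$. By (2), $l_m\ge l_0$, a contradiction.

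Otherwise, after a reflection, $\psi>v:=\max H_m$. The function $f(t)=\sin(v-t)$ is nonnegative on $H_m$ and negative on $H_0\setminus H_m=(v,\psi]$. Lemma 1 gives $I_{\Lambda_m}(f)>I_{\Lambda_0}(f)$, whereas (2) with $x=0$ gives equality. ∎

## 3 Problem Statement

**Definition 2.** A *three-arc trajectory* is a feasible trajectory consisting of an arc of radius $1$, then an arc of radius at least $1$ or a segment, and then an arc of radius $1$. Pieces may be empty, and a terminal arc may exceed a full turn.

Such a trajectory has at most two changeover points. The conventions are those used in [6], where the straight middle piece appears in Corollary 1 and the extra full turn in the proof of Theorem 6.

Let $\mathcal L$ be the set of lengths of feasible trajectories from $A$ to $B$, and let $\mathcal L_3\subseteq\mathcal L$ be the set of lengths of three-arc trajectories. *Our objective is to show that $\mathcal L_3$ contains the intervals listed in [6], and that $\mathcal L_3=\mathcal L$.*

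The intervals are described in the notation of [5,6]. A pair $(A,B)$ belongs to $\mathcal O^c$ if $\Lambda_m$ is a $CSC$ path whose arcs $\eta,\zeta$ and segment $d$ satisfy
$$\eta<\pi,\qquad\zeta<\pi,\qquad d<4,\qquad D<4,\qquad D'<4. \tag{3}$$
For all other pairs, $\Lambda_m$ is either a $CCC$ path or a $CSC$ path violating (3). The latter pairs form the set called $\mathcal O$ in [6].

When $D<4$, put
$$\omega=4\arcsin(D/4)\in[0,2\pi).$$
An $RLR$ path with middle arc $2\mu$ has $D=4|\sin\mu|$. Up to full turns, its middle arc is therefore $\omega/2$ or $2\pi-\omega/2$. Taking the terminal arcs as short as possible gives two $RLR$ paths, whose lengths are denoted by $l^s_{RLR}\le l^l_{RLR}$. No $RLR$ path is shorter than $l^s_{RLR}$, and one of the two paths has its middle arc in $(\pi,2\pi]$. The lengths $l^s_{LRL}\le l^l_{LRL}$ are defined by reflection.

For $(A,B)\in\mathcal O^c$, set
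$$l_1=\max\{l^s_{RLR},\,l^s_{LRL}\},$$
$$l_2=\min\Big(\{l_m+2\pi,\ l^l_{RLR},\ l^l_{LRL}\}\cup\big(\{l_{RSR},l_{LSL},l_{RSL},l_{LSR}\}\setminus\{l_m\}\big)\Big).$$
The last four symbols are the lengths of the indicated $CSC$ paths, and are omitted when the path does not exist.

## 4 Existence of a three-arc trajectory

Consider a trajectory whose middle arc turns left, with radius $r_2$, from heading $\psi-\mu$ to heading $\psi+\mu$, where $0\le\mu\le\pi$. The value $\mu=0$ stands for a segment, and both $2r_2\mu$ and $2r_2\sin\mu$ are then read as its length. Let the terminal circles have centres $\mathbf o_1,\mathbf o_3$ and signed radii $r_1,r_3$, equal to $1$ for a left turn and $-1$ for a right turn.

On the circle with centre $\mathbf o_j$, the point with heading $t$ is $\mathbf o_j-ir_je^{it}$. The chord of the middle arc is $2r_2\sin\mu\,e^{i\psi}$. Hence the three arcs fit together exactly when
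$$\mathbf o_3-\mathbf o_1=e^{i\psi}(p+iq\cos\mu),\qquad p=(2r_2-r_1-r_3)\sin\mu,\quad q=r_3-r_1. \tag{4}$$
The lengths of the terminal arcs and of the whole trajectory are
$$\eta=r_1(\psi-\mu-\alpha),\qquad \zeta=r_3(\beta-\psi-\mu),\qquad l=\eta+2r_2\mu+\zeta. \tag{5}$$
Any solution of (4) with $\eta,\zeta\ge0$ and $r_2\ge1$ is a three-arc trajectory with total turn $\beta-\alpha$.

Taking moduli in (4) gives
$$d^2:=|\mathbf o_3-\mathbf o_1|^2-q^2=p^2-q^2\sin^2\mu=4(r_2-r_1)(r_2-r_3)\sin^2\mu. \tag{6}$$
This is the classical formula for the common tangent of two circles touching a third, familiar from Casey's theorem. The number $d\ge0$ depends only on the terminal circles, and for $\mu=0$ it is the length of the segment.

## 5 Variation of $\mu$ for three-arc trajectories

We first keep the terminal circles fixed and increase $\mu$.

**Lemma 3.** *Suppose that $d>0$. For $\mu\in[0,\pi)$, the solutions of (4) with $p>0$ form a continuous family, unique up to adding a multiple of $2\pi$ to $\psi$. Along this family:*

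1. *$r_2>\max\{r_1,r_3\}$;*
2. *left terminal arcs shrink and right terminal arcs grow;*
3. *$l$ increases, and $2r_2\mu\to\infty$ as $\mu\to\pi$.*

**Proof.** By (4) and (6), these solutions are
$$p=\sqrt{d^2+q^2\sin^2\mu},\qquad \psi=\arg(\mathbf o_3-\mathbf o_1)-\arcsin\frac{q\cos\mu}{|\mathbf o_3-\mathbf o_1|}.$$
Since $p>|q|\sin\mu$, we have $2r_2>r_1+r_3+|q|$, which is the first claim. Also $d\psi/d\mu=q\sin\mu/p$ lies in $(-1,1)$, which gives the second claim by (5).

Finally, $l=\text{const}-q\psi+p\mu/\sin\mu$, so that
$$\frac{dl}{d\mu}=\frac{d^2\,(\sin\mu-\mu\cos\mu)}{p\sin^2\mu}>0\qquad(0<\mu<\pi).$$
The limit follows from $2r_2\mu=(r_1+r_3)\mu+p\mu/\sin\mu$ and $p\ge d$. ∎

Call a path *basic* if it is a $CSC$ path, or an $RLR$ path whose middle arc is at most $2\pi$. The next lemma describes the only obstruction to elongating a basic path.

**Lemma 4.** *Let $\Lambda_0$ be a basic path with length $l_0$, total turn $\Delta$ and segment length $d_0$, where $d_0=0$ for an $RLR$ path. Suppose that $l>l_0$ and $l\notin\mathcal L_3$. Then $d_0\le D<4$,*
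$$l_0+\Delta\ \le\ \omega\ <\ l+\Delta\ <\ 4\pi-\omega, \tag{7}$$
*and some $RLR$ path has length $\omega-\Delta$, which is less than $l$.*

**Proof.** *Step 1: making both terminal arcs turn right.* We find a three-arc trajectory $\Lambda_*$ as in Section 4, with $r_1=r_3=-1$, total turn $\Delta$ and length in $[l_0,l)$. We also show that $d_0\le D$.

If $\Lambda_0$ is an $RLR$ path, take $\Lambda_*=\Lambda_0$.

If $\Lambda_0$ is a $CSC$ path with $d_0=0$, it consists of at most one left arc and at most one right arc. Suppose that the left arc exceeds $2\pi$. Take one of its full turns as the middle arc, next to the right arc if there is one. Enlarging this circle gives every length above $l_0$, contrary to $l\notin\mathcal L_3$. So $\Lambda_0$ is a basic $RLR$ path, and again we take $\Lambda_*=\Lambda_0$.

If $d_0>0$, increase $\mu$ from $0$ using Lemma 3. As long as one terminal arc turns left, we have $r_2>1$. When a left terminal arc has length zero, regard it as a right arc of length zero. This leaves the trajectory unchanged, keeps $p>0$ and, by (6), does not decrease $d$. We can therefore continue with Lemma 3 for the new terminal circles.

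Right arcs only grow, so there are at most two such changes. If a left arc survived for all $\mu<\pi$, the length would tend continuously to infinity and would pass through $l$. Hence both terminal arcs become right arcs, at a length in $[l_0,l)$. This trajectory is $\Lambda_*$. For it, $d=D$, and so $d_0\le D$.

*Step 2: both terminal arcs turn right.* For $r_1=r_3=-1$, let $N$ denote the length plus $\Delta$. Equations (4) and (5) become
$$N=2(r_2+1)\mu,\qquad \mathbf c=N\,\frac{\sin\mu}{\mu}\,e^{i\psi}, \tag{8}$$
where $\sin\mu/\mu$ decreases from $1$ to $0$ on $[0,\pi]$. Let $N_*\ge0$ and $\mu_*$ be the values for $\Lambda_*$.

Given $N\ge N_*$ with $N>0$, keep $\psi$ fixed and choose $\mu\in[\mu_*,\pi]$ with $\sin\mu/\mu=D/N$. The terminal arcs do not shrink. We thus obtain a three-arc trajectory of length $N-\Delta$, provided that $r_2\ge1$, that is, $\mu\le N/4$. This condition fails exactly when
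$$N<4\pi\quad\text{and}\quad D<4\sin(N/4). \tag{9}$$

It must fail for $N=l+\Delta$. Hence $D<4$, and (9) says that $\omega<N<4\pi-\omega$. The number $N_*$ is smaller than $l+\Delta$ and does not satisfy (9), because $\Lambda_*$ is feasible. Therefore $l_0+\Delta\le N_*\le\omega$, which proves (7).

If $\omega>0$, the choice $N=\omega$ gives $\mu=\omega/4$ and $r_2=1$, which is the required $RLR$ path. If $\omega=0$, then $N_*=0$ and $\Lambda_*$ is itself such a path, with an empty middle arc. ∎

## 6 Three-arc trajectory of desired length

### 6.1 The intervals of attained lengths

The following result comprises Theorems 4, 5 and 6 of [6].

**Theorem 1.** *If $(A,B)\notin\mathcal O^c$, a three-arc trajectory from $A$ to $B$ exists for every length in $[l_m,\infty)$. If $(A,B)\in\mathcal O^c$, one exists for every length in $[l_m,l_1]\cup[l_2,\infty)$.*

**Proof.** Let $l\ge l_m$ and $l\notin\mathcal L_3$. We show that $(A,B)\in\mathcal O^c$ and $l_1<l<l_2$.

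No $CSC$ or $CCC$ path has length $l$, since these are three-arc trajectories. For a path of length $l_0$, the number $l_0+\Delta$ is at least twice the length of any left arc, and $l_0-\Delta$ is at least twice the length of any right arc. Since $\omega<2\pi$, Lemma 4 and its mirror form give two facts.

- (i) Every $CSC$ path shorter than $l$ satisfies $l_0+|\Delta|<2\pi$. In particular, both of its arcs are shorter than $\pi$.
- (ii) Every $CCC$ path whose middle arc lies in $[\pi,2\pi]$ is longer than $l$.

By (ii) and Dubins' theorem, $\Lambda_m$ is a $CSC$ path. By (i), and by Lemma 4 and its mirror form applied to $\Lambda_m$, it satisfies (3). So $(A,B)\in\mathcal O^c$. The same two applications supply an $RLR$ path and an $LRL$ path shorter than $l$. Hence $l>l_1$.

Finally, every length in the definition of $l_2$ exceeds $l$. For $l_m+2\pi$, apply (i) to $\Lambda_m$ with a full turn added to its first arc. For $l^l_{RLR}$ and $l^l_{LRL}$, apply (ii). For the remaining lengths, (i) and Lemma 2 show that a $CSC$ path shorter than $l$ has length $l_m$. ∎

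### 6.2 Coverage of all reachable lengths

The authors in [5] show that $\mathcal L$ does not meet $(l_1,l_2)$ when $(A,B)\in\mathcal O^c$. With that result, Theorem 1 already gives $\mathcal L_3=\mathcal L$, and this is how [6] concludes. We now prove the equality directly from Lemmas 1 and 4.

Fix a feasible trajectory $\Lambda$ of length $l$ with $\Delta\ge0$. Write $N=l+\Delta$ and $H=[\chi-h,\chi+h]$. For a compact interval $J$, define
$$w(J)=\mathbf c-2\int_Je^{it}\,dt,\qquad n(J)=2|J|+|w(J)|.$$
The function $n$ is continuous in the endpoints of $J$. By the triangle inequality, it does not decrease when $J$ is enlarged.

**Lemma 5.** *We have $n(H)\le N$. If $h\le\pi$, then for every $\tau\in[0,\pi]$,*
$$\operatorname{Re}(e^{-i\chi}\mathbf c)-4\sin\tau\ \ge\ (N-4\tau)\cos h. \tag{10}$$

**Proof.** Since $\Delta\ge0$, equations (1) and (2) give $I_\Lambda(f)=xN+\operatorname{Re}(z\mathbf c)$. Lemma 1 with $f(t)=1-\cos(t-\psi)$, where $w(H)=|w(H)|e^{i\psi}$, gives $n(H)\le N$. With $f(t)=\cos(t-\chi)-\cos h$, it gives
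$$\operatorname{Re}(e^{-i\chi}\mathbf c)-N\cos h\ \ge\ 4(\sin h-h\cos h).$$
The right side is the maximum of $4(\sin\tau-\tau\cos h)$ over $\tau\in[0,\pi]$. ∎

The case $\tau=N/4$ of (10) is an analogue of Schur's bow inequality [9] for the curve traced by the centre of the right-turn circle.

The next lemma is a form of Dubins' theorem with prescribed total turn. Minimisers under this constraint are classified in [8]. We give a direct proof of the form that we need.

**Lemma 6.** *Some basic path from $A$ to $B$ has total turn $\Delta$ and length at most $l$.*

**Proof.** Call an interval $J=[u,v]\supseteq K$ *admissible* if $w(J)=de^{i\psi}$ for some $d\ge0$ and $\psi\in J$. Every $J\supseteq K$ with $|J|\ge2\pi$ is admissible.

An admissible interval defines a path as follows. Turn right from heading $\alpha$ to $u$, turn left to $\psi$, go straight for a distance $d$, turn left to $v$, and turn right to $\beta$. By (1), its displacement is
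$$2\int_Je^{it}\,dt-\int_Ke^{it}\,dt+w(J)=\mathbf b-\mathbf a.$$
Its length is $n(J)-\Delta$. It suffices to find an admissible $J$ with $n(J)\le N$ whose path is basic.

*Step 1: some admissible $J$ has $n(J)\le N$.* If $h\ge\pi$, take $J=H$. Otherwise, put $J_\tau=[\chi-\tau,\chi+\tau]$. If $n(J_\pi)\le N$, take $J=J_\pi$. If not, then $n(J_\tau)=N$ for some $\tau\in[h,\pi)$, and
$$w(J_\tau)=\mathbf c-4\sin\tau\,e^{i\chi}=de^{i\psi}\quad\text{with}\quad d=N-4\tau.$$
Inequality (10) now reads $d\cos(\psi-\chi)\ge d\cos h$. Thus $\psi$ can be chosen in $H\subseteq J_\tau$, and $J_\tau$ is admissible.

*Step 2: a minimiser gives a basic path.* The admissible intervals with $n\le N$ form a nonempty compact set. Choose $J=[u,v]$ in this set minimising $n$.

If $|J|\ge2\pi$, replace $J$ by $[\alpha,\max\{\beta,\alpha+2\pi\}]$ and choose $\psi\in(v-2\pi,v]$. This does not increase $n$, because $n$ is monotone and takes the same value on all intervals of length $2\pi$. We may therefore assume that $|J|\le2\pi$ or $J=K$, and that no endpoint of $J$ outside $K\cup\{\psi\}$ is congruent to $\psi$ modulo $2\pi$.

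If $d=0$, the path is a basic $RLR$ path or a single left arc. If both endpoints of $J$ lie in $K\cup\{\psi\}$, it is a $CSC$ path.

It remains to exclude the case in which $d>0$ and an endpoint lies outside $K\cup\{\psi\}$. The two endpoints are treated alike, so suppose that $u<\min\{\alpha,\psi\}$. Near $J$, both $n$ and $\psi=\arg w$ are smooth functions of $(u,v)$, with
$$\partial_un=-2\big(1-\cos(u-\psi)\big)<0,\qquad \partial_vn=2\big(1-\cos(v-\psi)\big),\qquad \partial_v\psi=-\frac2d\sin(v-\psi).$$
If $\psi<v$, a small increase of $u$ keeps $J$ admissible and lowers $n$. If $\psi=v$, then $\partial_vn=\partial_v\psi=0$. A small step of $(u,v)$ in the direction $(1,M)$, with $M>|\partial_u\psi|$, then keeps $J$ admissible and lowers $n$. Either way, minimality is contradicted. ∎

**Theorem 2.** *For all oriented points $A$ and $B$, $\mathcal L_3=\mathcal L$. That is, the length of any feasible trajectory from $A$ to $B$ is also the length of a three-arc trajectory from $A$ to $B$.*

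**Proof.** Suppose that a feasible trajectory has length $l\notin\mathcal L_3$. After a reflection, $\Delta\ge0$. Lemma 6 gives a basic path with the same total turn and length at most $l$. Its length belongs to $\mathcal L_3$, so it is less than $l$. By (7), $N<4\pi$ and $D<4\sin(N/4)$.

On the other hand, $4h\le n(H)\le N<4\pi$. So (10) applies with $\tau=N/4$ and gives $D\ge4\sin(N/4)$, a contradiction. ∎

## 7 Numerical illustration

**Example.** Take $A=(-3+i,\,0.785)$ and $B=(0,0)$, as in Example 1 of [6]. The shortest path has $\Delta=-0.785$, so we use the mirror form of Lemma 4, with $D'\approx3.774$ and $4\arcsin(D'/4)\approx4.931$. By (7), the only lengths above $l_m$ that can be missed lie approximately in $(4.15,\,6.85)$. This agrees to within $0.01$ with the values $l_1=4.144$ and $l_2=6.856$ reported in [6].

For a trajectory of type $LRL$ and length $l$, the mirror form of (8) reduces to the scalar equation $\sin\mu/\mu=D'/(l+0.785)$. Its solutions for three lengths are compared with [6] below.

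| $l$ | $\mu$ | middle radius from (8) | middle radius in [6] |
|---|---|---|---|
| 4.05 | 1.19 | 1.03 | 1.031 |
| 7.00 | 1.93 | 1.02 | 1.015 |
| 11.15 | 2.32 | 1.57 | 1.57 |

## 8 Conclusion

In this paper, we have reproved that three-arc trajectories, in the sense of Definition 2, attain every reachable length between two oriented points in the plane. Increasing the angle of the middle arc elongates a trajectory monotonically, with at most two changes of terminal circle. The only possible obstruction is the scalar condition (9). For a nonnegative total turn, the bow inequality shows that the same condition excludes every feasible trajectory with that turn, so restricting to three arcs loses no length. It would be of interest to extend the argument to unequal bounds on left and right curvature.
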